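# On the Expressive Power of Perfect Graphs for MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

One route to exact MAP inference in a Markov random field (MRF) is to translate the model into a maximum weight stable set (MWSS) problem on a perfect graph. Weller and Jebara studied which potentials lead to bipartite graphs on every topology, and asked what is gained, for higher orders and more labels, by allowing all perfect graphs. We answer this for every order and every finite label set, even when each factor may be replaced by an arbitrary weighted graph chosen separately for each instance. A family of potentials yields perfect graphs on every topology if and only if, for some ordering of the labels, all its members are representable by graph cuts. In particular, some submodular cost functions of order four are out of reach. The proof rests on a new theorem about three paths in a graph with no odd hole. It also shows that the submodular function defined by an even set in a perfect graph is always a cut function with auxiliary variables.

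## 1 INTRODUCTION

An MRF describes a distribution through local scores. We consider variables $X_1,\dots,X_n$ with values in a finite label set $L$. A *potential* of order $k$ is a function $\psi:L^k\to\mathbb R$, and a *factor* $c$ applies a potential $\psi_c$ to an ordered tuple of distinct variables. Given factors and singleton potentials $\psi_i$, the task of *maximum a posteriori* (MAP) inference is to find

$$x^*\in\arg\max_{x\in L^n}\ \sum_i\psi_i(x_i)+\sum_c\psi_c(x_c).\tag{1}$$

For a family $\Gamma$ of potentials, an *MRF over $\Gamma$* has every $\psi_c\in\Gamma$. Its topology and singleton potentials are unrestricted. Costs are negated potentials, so submodular costs correspond to supermodular potentials.

Problem (1) is NP-hard, but two reductions solve useful cases exactly. The first expresses each potential by a small network and computes a minimum cut. The second builds a weighted conflict graph, called a *nand Markov random field* (NMRF), and computes a MWSS, which takes polynomial time if the graph is perfect (Grötschel et al., 1984). Minimum cuts correspond to MWSS in bipartite graphs. Perfect graphs form a far richer class, so the second reduction might be expected to handle more potentials. We show that it does not.

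### 1.1 RELATED WORK

The reduction of MAP inference to MWSS is due to Jebara (2009) and Sanghavi et al. (2009). Weller & Jebara (2013) characterized the signed topologies on which binary pairwise models give perfect NMRFs, and Weller (2015) extended this to a wider set of reparameterizations.

For unrestricted topologies, Weller & Jebara (2013, section 6) showed that binary potentials of order three give bipartite pruned NMRFs exactly when they are supermodular, and that supermodularity does not suffice from order four. They left open whether non-bipartite perfect graphs reach further, and what happens with more labels. Their analysis does not use auxiliary variables.

The power of graph cuts is better understood. All submodular costs of order three on binary variables are representable (Billionnet & Minoux, 1985; Kolmogorov & Zabih, 2004), as are all pairwise submodular costs on ordered labels (Schlesinger & Flach, 2006, extending Ishikawa, 2003). Živný et al. (2009) proved that some submodular costs of order four are not. Iwamasa (2016) studies network representations under other encodings of the labels. These negative results use inequalities preserved by cut networks, and do not apply to stable sets in non-bipartite graphs.

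The closest result in graph theory is due to Abrishami et al. (2021, Lemma 2.2). They show that if $T$ is an even set, then the best weight of a stable set meeting $T$ in a prescribed subset is a supermodular function of that subset. To our knowledge, it was not known which supermodular functions arise in this way from perfect graphs.

### 1.2 CONTRIBUTION AND SUMMARY

Section 2 gives definitions. In particular it introduces *realizations*, which generalize NMRFs by allowing any weighted graph to stand for a factor.

Section 3 proves our main graph-theoretic tool, Theorem 3, on three paths in a graph with no odd hole. Section 4 shows that avoiding odd holes on every topology forces an ordering of the labels.

Section 5 combines these results to turn the optimal stable sets of a factor's graph into a cut network. This leads to Theorem 14, our main result: a family of potentials has perfect realizations on every topology iff it is representable by graph cuts. Only the absence of odd holes is needed, and comparability graphs already achieve everything that is possible.

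Section 6 gives consequences for higher order submodular costs, for NMRFs with many labels, and for even sets. Section 7 concludes.

## 2 BACKGROUND

### 2.1 TERMS FROM GRAPH THEORY

Graphs are finite and simple. The *length* of a path or cycle is its number of edges, and it is *odd* or *even* accordingly. A *hole* is an induced cycle of length at least four. A graph is *perfect* if chromatic number equals clique number in each induced subgraph. A perfect graph has no odd hole. A *comparability graph* is one whose edges can be oriented transitively. Such graphs are perfect, and they include the bipartite graphs.

A vertex set $T$ is an *even set* if every induced path between two of its members is even. In particular, $T$ is stable.

We use two elementary facts repeatedly.

- A triangle-free graph with an odd closed walk has an odd hole, namely any shortest odd cycle.
- For stable sets $I,J$, call a component $C$ of the subgraph induced on $I\triangle J$ a *chain*. Then $I\triangle C$ and $J\triangle C$ are stable, and have the same total weight as $I$ and $J$. We call this *swapping* on $C$.

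### 2.2 MAP REDUCTION TO MWSS

The NMRF of a model has one node for each setting of each variable or factor. Two nodes are adjacent iff their settings disagree on some variable. The weight of a node is the value of its potential, shifted so that the minimum of that potential is zero. The *pruned* NMRF omits nodes of weight zero. Following Weller & Jebara (2013, section 2.7), nodes for settings of single variables, called *snodes*, are always retained.

We allow much more freedom. A *gadget* for a potential $\psi$ of order $k$ is a graph $F$ with node weights $w$, containing disjoint cliques $K_i=\{s_i^a:a\in L\}$ for $1\le i\le k$, with no edges between different $K_i$, such that

$$\psi_F(x)=\max\{w(I): I\text{ stable in }F,\ s_i^{x_i}\in I\text{ for all }i\}\tag{2}$$

differs from $\psi(x)$ by a sum of functions of single variables. The $s_i^a$ are its snodes, and all other nodes are *inner*. An inner node *allows* label $a$ at $X_i$ if it is not adjacent to $s_i^a$.

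A *realization* of an MRF is any graph obtained as follows.

- Take one clique of snodes for each variable.
- For each factor choose a gadget, and identify its cliques with those of the factor's variables. The choice may depend on the factor and on the whole MRF.
- Add any set of *conflict edges*. Such an edge joins inner nodes of different gadgets that allow no common label at some shared variable.

Conflict edges do not affect stable sets that contain an snode of every variable. Hence, once the singleton terms and a large constant are added to the snode weights, a MWSS of a realization solves (1).

Pruned NMRFs are realizations. So are pruned *NMRFs with auxiliary variables*, in which each factor is first written as a maximum, over new variables private to it, of a sum of other potentials.

### 2.3 GRAPH CUT REPRESENTATIONS

Fix a linear order on $L$. The *thresholds* of $x\in L^k$ are the binary values $[x_i\ge a]$, for each $i$ and each label $a$ other than the least. Write $\theta(x)$ for the vector of thresholds. A potential is *cut-representable* if

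$$\psi(x)=\max_{z\in\{0,1\}^m}q(\theta(x),z)$$

for some $m$ and some quadratic polynomial $q$ in which every product of two distinct variables has a nonnegative coefficient. Maximizing such a polynomial is a minimum cut problem. Every function of one variable is affine in its thresholds, so adding singleton terms preserves cut-representability. For two labels the order is immaterial, since complementing all variables preserves the quadratic coefficients.

**Theorem 1** (Živný et al., 2009). *The following potential on $\{0,1\}^4$ is supermodular but not cut-representable:*

$$\psi^\star(0000)=\psi^\star(1111)=1,\qquad\psi^\star(0011)=-1,\qquad\psi^\star=0\text{ otherwise}.$$

We use this result only in section 6.

### 2.4 COMBINING STABLE SETS

**Lemma 2.** *In a realization, choose some factors and a stable set in the gadget of each. Suppose that whenever two of these factors share a variable, their stable sets contain the same snode of that variable. Then the union of the sets is stable.*

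*Proof.* An snode in the union belongs to the chosen set of every chosen factor containing its variable. So no edge of a gadget has both ends in the union. Two inner nodes from different chosen sets both allow the common label at each shared variable, so no conflict edge joins them. □

## 3 A NEW RESULT FOR GRAPHS WITH NO ODD HOLE

In this section indices are taken modulo 3, and $\{i,j,k\}=\{1,2,3\}$.

**Theorem 3** (Three Paths). *Let $H$ be a graph with no odd hole whose vertex set is partitioned into induced paths $P_1,P_2,P_3$, with first vertices $t_1,t_2,t_3$. Give each $v\in P_i$ the color $\chi(v)\in\{0,1\}$ equal to the parity of its distance from $t_i$ along $P_i$. Suppose that:*

*(a) for each $i$, no vertex of color 0 in $P_i$ is adjacent to a vertex of color 1 in $P_{i+1}$;*

*(b) no $t_i$ has a neighbor outside $P_i$;*

*(c) $\{t_1,t_2,t_3\}$ is an even set.*

*Then no vertex has neighbors in both of the paths that do not contain it.*

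*Proof.* For $v\in P_i$ other than $t_i$, let $v^-$ be its predecessor. Call a path with ends $u,v$ *wrong* if its length is not congruent to $\chi(u)+\chi(v)$ modulo 2.

Say that $v\in P_i$ *matches* $P_{i+1}$ if $\chi(v)=0$, and matches $P_{i-1}$ if $\chi(v)=1$. By (a), all neighbors of $v$ in the path it matches have color $\chi(v)$. Also, given two vertices of equal color on different paths, one of them matches the path of the other.

A *frame* consists of *ends* $p_i\in P_i$ for $i=1,2,3$, and a nonempty connected vertex set $W$, subject to the following conditions. Writing $Q_i$ for the subpath of $P_i$ from $t_i$ to $p_i$:

- $W$ is disjoint from $Q_1\cup Q_2\cup Q_3$;
- the vertices of $Q_1\cup Q_2\cup Q_3$ with a neighbor in $W$ are exactly $p_1,p_2,p_3$.

Its *size* is $|Q_1|+|Q_2|+|Q_3|$. The frame is *$\{i,j\}$-bad* if $p_i$ and $p_j$ each have exactly one neighbor in $W$, say $w_i$ and $w_j$, and $W$ contains an induced path $Y$ from $w_i$ to $w_j$ such that $p_iYp_j$ is wrong. We allow $w_i=w_j$, and we allow $p_i$ and $p_j$ to be adjacent. A frame is *bad* if this holds for some pair.

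Suppose that $v\in P_i$ has neighbors in both $P_j$ and $P_k$, and let $c_j,c_k$ be the first such neighbors. By (b), $v\ne t_i$. The ends $v^-,c_j,c_k$ with $W=\{v\}$ form a frame. If $v$ matches $P_j$, say, then $v^-vc_j$ is wrong, so this frame is bad.

It therefore suffices to show that no bad frame exists. Take one of minimum size. The construction just given would produce a smaller one unless

$$\text{no end }p_i\text{ has neighbors in both }Q_j\text{ and }Q_k.\tag{3}$$

*Claim. In every $\{i,j\}$-bad frame of this minimum size, $p_i$ has a neighbor in $Q_j$ and $p_j$ has a neighbor in $Q_i$.*

Suppose that $p_i$ has no neighbor in $Q_j$. If $p_i\ne t_i$, replace $W$ by $W\cup\{p_i\}$, replace $p_i$ by $p_i^-$, and replace $p_k$ by the first vertex of $Q_k$ with a neighbor in $W\cup\{p_i\}$. This is a smaller frame, and the path $p_i^-p_iYp_j$ shows that it is bad. Hence $p_i=t_i$. By (b), $p_j$ then has no neighbor in $Q_i$, so the same argument gives $p_j=t_j$. Now $t_iYt_j$ is an odd induced path, contrary to (c). This proves the claim.

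Let our frame be $\{i,j\}$-bad. Let $c_j$ be the first neighbor of $p_i$ in $Q_j$, and $c_i$ the first neighbor of $p_j$ in $Q_i$. By (3), neither $p_i$ nor $p_j$ has a neighbor in $Q_k$. By (b), both have predecessors.

*Case 1: $p_i$ and $p_j$ are not adjacent.* Then $c_j\ne p_j$, so $c_j$ has no neighbor in $W$. The ends $p_i^-,c_j,p_k$ with the set $W\cup\{p_i\}$ form a smaller frame, in which $p_i$ is the only neighbor of $p_i^-$ and of $c_j$ in that set. This frame is not bad, so $\chi(c_j)\ne\chi(p_i)$. Symmetrically, $\chi(c_i)\ne\chi(p_j)$.

It follows that $c_jp_iYp_j$ is wrong. If $c_j=p_j^-$, this path has ends of different colors and so has even length. Together with the edge $p_jc_j$ it would form an odd hole. Thus $c_j\ne p_j^-$, and symmetrically $c_i\ne p_i^-$.

Now take the ends $c_i,c_j,p_k$ with the set $W\cup\{p_i,p_j\}$. This is a smaller frame. The only neighbor of $c_j$ in the set is $p_i$, and the only neighbor of $c_i$ is $p_j$. The path $p_iYp_j$ is induced and $c_jp_iYp_jc_i$ is wrong. So this frame is bad, a contradiction.

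*Case 2: $p_i$ and $p_j$ are adjacent.* We first observe that $p_iY'p_j$ is wrong for every induced path $Y'$ in $W$ from $w_i$ to $w_j$. If $w_i=w_j$, then $Y'=Y$. If $w_i\ne w_j$, then every such $Y'$ forms a hole with the edge $p_ip_j$, so all of them, including $Y$, are odd. In this second situation $\chi(p_i)=\chi(p_j)$, and we name the indices so that $p_i$ matches $P_j$.

Let $R$ be a shortest path in $W$ from $w_i$ to a neighbor of $p_k$.

Suppose that $w_j\in R$. The same three ends with the set $V(R)$ form a frame in which each end has exactly one neighbor in the set. For each pair of ends, take the length of the path joining them through $R$, plus their two colors. These three numbers have an even sum. The number for $\{i,j\}$ is odd, so one of the other two is odd. The frame is therefore $\{i,k\}$-bad or $\{j,k\}$-bad. By the claim, $p_i$ or $p_j$ has a neighbor in $Q_k$, a contradiction.

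Hence $w_j\notin R$. Then $w_i\ne w_j$, so $p_i$ matches $P_j$ and $\chi(c_j)=\chi(p_i)$. The vertex $c_j$ has no neighbor in $R$, whether or not it equals $p_j$. The ends $p_i^-,c_j,p_k$ with the set $V(R)\cup\{p_i\}$ form a smaller frame, and the path $p_i^-p_ic_j$ shows that it is bad. This contradiction completes the proof. □

## 4 ORDERING THE LABELS

Let $a\ne b$ and $a'\ne b'$ be labels. Choose a potential $\psi\in\Gamma$ and two coordinates $i\ne j$, and fix all other coordinates. Displaying only coordinates $i$ and $j$, define the *mixed difference*

$$\delta=\psi(a,a')+\psi(b,b')-\psi(a,b')-\psi(b,a').$$

Write $(a,b)\sim(a',b')$ if $\delta>0$ for some such choice. This relation is symmetric, and is preserved when both pairs are reversed. Graphs on pairs of labels are a standard tool for valued constraint languages (Kolmogorov & Živný, 2013).

An *$(a,b;a',b')$-link* from $X_i$ to $X_j$ in a gadget is a connected induced subgraph containing $s_i^a,s_i^b,s_j^{a'},s_j^{b'}$, together with a proper 2-coloring in which $s_i^a,s_j^{a'}$ have color 0 and $s_i^b,s_j^{b'}$ have color 1. Exchanging the colors gives a $(b,a;b',a')$-link.

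**Lemma 4.** *If the mixed difference above is positive, then every gadget for $\psi$ has an $(a,b;a',b')$-link from $X_i$ to $X_j$.*

*Proof.* Take stable sets attaining (2) at $(a,a')$ and at $(b,b')$, with the other coordinates fixed as above. Let $C$ be their chain containing $s_i^a$ and $s_i^b$. If $C$ missed the two snodes of $X_j$, swapping on $C$ would give stable sets for $(b,a')$ and $(a,b')$ with the same total weight. Singleton terms cancel in $\delta$, so this would imply $\delta\le0$. Hence $C$ is the required link. □

A *ring* is a cyclic sequence of $m\ge4$ factors $f_1,\dots,f_m$ in which $f_t$ and $f_{t+1}$ share exactly one variable $Y_t$, and nonconsecutive factors share none. Put $Y_0=Y_m$. The next lemma extends the link between frustrated cycles and odd holes in Weller & Jebara (2013, Lemma 16).

**Lemma 5.** *Suppose that, in a realization, the gadget of each factor $f_t$ of a ring has an $(a_{t-1},b_{t-1};a_t,b_t)$-link from $Y_{t-1}$ to $Y_t$, and that $(a_m,b_m)=(b_0,a_0)$. Then the realization has an odd hole.*

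*Proof.* Consider the subgraph induced on the union of the links. Each link has an even path between its two specified snodes of color 0. Concatenating these paths gives an even walk between the snodes for $a_0$ and $b_0$ at $Y_0$. These snodes are adjacent, so there is an odd closed walk.

Every edge lies within one link or is a conflict edge between consecutive links. Since $m\ge4$, any triangle lies in the union of two consecutive links. That union is bipartite by Lemma 2, after exchanging the colors of one link if necessary. So the subgraph is triangle-free, and it has an odd hole. □

Call labels $a,b$ *interchangeable* if, for every $\psi\in\Gamma$ and every coordinate, the effect on $\psi$ of changing that coordinate from $a$ to $b$ does not depend on the other coordinates. This is an equivalence relation. Let $L_0$ contain one representative of each class. Replacing labels by their representatives changes each potential only by singleton terms.

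**Lemma 6.** *Suppose that every MRF over $\Gamma$ has a realization with no odd hole, and that $|L_0|\ge2$. Then $L_0$ has a linear order, with least element $\bot$ and greatest element $\top$, such that $(a,b)\sim(\bot,\top)$ whenever $a<b$.*

*Proof.* Regard $\sim$ as a graph, with loops allowed, on the ordered pairs of non-interchangeable labels. Every such pair has a neighbor. Indeed, a nonconstant function of the other coordinates changes its value when some single coordinate changes.

No walk joins $(a,b)$ to $(b,a)$. Otherwise, lengthen the walk to at least four steps by retracing an edge. Build a ring with one factor witnessing each step, using fresh variables for all other coordinates. By Lemmas 4 and 5, every realization of this MRF has an odd hole.

Reversal therefore pairs each component with a different one. Let $\mathcal O$ be the union of one component from each such pair. Every mixed difference for two pairs $(a,b),(a',b')\in\mathcal O$ is nonnegative, since a negative one would give $(a,b)\sim(b',a')$.

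Suppose that $(a,b),(b,c),(c,a)\in\mathcal O$. Choose a positive mixed difference for $(a,b)$ and some $(a',b')$, which necessarily lies in $\mathcal O$. The corresponding mixed differences for $(b,c)$ and $(c,a)$ are nonnegative, yet the three sum to zero. This is impossible. So declaring $a<b$ when $(a,b)\in\mathcal O$ defines a linear order on $L_0$.

Finally, let $a<b$, and choose $\psi$, $i$, $j$ and the other coordinates so that $h(c)=\psi(b,c)-\psi(a,c)$ is nonconstant. The function $h$ is constant on each class and nondecreasing on $L_0$. Hence $h(\top)>h(\bot)$, as required. □

## 5 WHICH POTENTIALS YIELD PERFECT GRAPHS

In sections 5.1 and 5.2 we assume the hypotheses of Lemma 6 and use the order it provides. We fix $\psi\in\Gamma$ of order $k$ and show that it is cut-representable.

### 5.1 COMPARING OPTIMAL STABLE SETS

We build a *test MRF*. It has a *central factor* $\psi(X_1,\dots,X_k)$ and an additional variable $Z$. For each $i$ and each pair $a<b$ in $L_0$, it also has three *connectors* of type $(i,a,b)$.

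A connector consists of three factors. They join $X_i$ to a new variable $Y_1$, then $Y_1$ to a new variable $Y_2$, and then $Y_2$ to $Z$. The first witnesses $(a,b)\sim(\bot,\top)$, and the other two witness $(\bot,\top)\sim(\bot,\top)$. All their remaining variables are fresh. Different connectors have different variables $Y_1,Y_2$.

Let $N$ be a realization of the test MRF with no odd hole, and let $F$ be the gadget of the central factor. By Lemma 4, each connector carries three successive links $\lambda_1,\lambda_2,\lambda_3$, in which the lower label has color 0 at each of $X_i,Y_1,Y_2,Z$.

**Lemma 7.** *If $F$ has an $(a,b;a',b')$-link with all four labels in $L_0$, then $a<b$ iff $a'<b'$.*

*Proof.* Let the link go from $X_i$ to $X_j$. Continue from $X_j$ to $Z$ along a connector for $\{a',b'\}$, and return to $X_i$ along a connector for $\{a,b\}$. This gives a ring of seven factors. If the two pairs are ordered oppositely, the pair $(a,b)$ returns as $(b,a)$, and Lemma 5 gives an odd hole. □

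Put $\Omega=L_0^k$. For each $x\in\Omega$ we choose a stable set $I_x$ of $F$ attaining (2). To break ties, add $\varepsilon2^{-r}$ to the weight of the $r$th node of $F$. For small enough $\varepsilon>0$, each $x$ has a unique optimum under these perturbed weights, and it is also optimal under the original weights. Let $I_x$ be this optimum.

**Lemma 8.** *Every chain $C$ of $I_x\triangle I_y$ contains a pair $s_i^{x_i},s_i^{y_i}$. Either $x_i<y_i$ for all such pairs in $C$, or $x_i>y_i$ for all of them.*

*Proof.* If $C$ contained no snode, swapping on $C$ would give different stable sets for $x$ and for $y$ with the same total perturbed weight. This contradicts uniqueness. If $C$ contains one of $s_i^{x_i},s_i^{y_i}$, it contains the other, since they are adjacent. If $C$ contains the pairs for two coordinates $i$ and $j$, it is an $(x_i,y_i;x_j,y_j)$-link, and Lemma 7 applies. □

In the first alternative we say that $C$ *ascends from $x$ to $y$*.

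For a node $v$ of $F$, let $\Omega_v=\{x:v\in I_x\}$. If exactly one of $x,y$ lies in $\Omega_v$, then $v$ belongs to a chain of $I_x\triangle I_y$. Write $x\prec_v y$ if this chain ascends from $x$ to $y$. Exactly one of $x\prec_v y$ and $y\prec_v x$ then holds. Adjacent nodes of $I_x\triangle I_y$ lie in the same chain, so

$$x\prec_u y\iff x\prec_v y\quad\text{whenever }uv\text{ is an edge and }u,v\in I_x\triangle I_y.\tag{4}$$

The following transitivity property is where Theorem 3 is used.

**Lemma 9.** *Let $uv$ be an edge of $F$, and let $x\in\Omega_u$, $y\in\Omega_v$ and $z\notin\Omega_u\cup\Omega_v$. If $x\prec_u y$ and $y\prec_v z$, then $x\prec_u z$.*

*Proof.* Suppose instead that $z\prec_u x$. We then have three chains:

- $C_1$ contains $u$ and ascends from $z$ to $x$;
- $C_2$ contains $v$ and ascends from $y$ to $z$;
- $C_3$ contains $u$ and $v$ and ascends from $x$ to $y$.

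In each chain, give color 0 to the nodes in the stable set of the configuration from which it ascends, and color 1 to the others.

By Lemma 8, each $C_r$ contains snodes $s_i^a,s_i^b$ with $a<b$, colored 0 and 1 respectively. Assign to $C_r$ a connector of type $(i,a,b)$, using different connectors for the three chains. Let $B_r$ be the subgraph of $N$ induced on $C_r$ and the links $\lambda_1,\lambda_2$ of its connector. It is connected, and it inherits a coloring. Let $t_r\in B_r$ be the snode for $\bot$ at the connector's variable $Y_2$. This node has color 0.

Apply Lemma 2 to $I_z$, the color 0 classes of the two links in $B_1$, and the color 1 classes of the two links in $B_2$. It shows that the color 0 nodes of $B_1$ and the color 1 nodes of $B_2$ together form a stable set. Using $I_y$ and $I_x$ in the same way, we obtain for each $r$ modulo 3 that

$$\{\text{color 0 nodes of }B_r\}\cup\{\text{color 1 nodes of }B_{r+1}\}\ \text{ is stable.}\tag{5}$$

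In particular, each $B_r$ is properly colored.

Take shortest paths $P_1$ in $B_1$ from $t_1$ to $u$, $P_2$ in $B_2$ from $t_2$ to $v$, and $P_3$ in $B_3$ from $t_3$ to $u$. They may intersect. Form a graph $H$ on disjoint copies of these paths, making two vertices adjacent iff their originals are adjacent in $N$.

Two copies of one node are nonadjacent and have the same neighbors. They cannot both lie on a hole of length at least five, nor on an induced path of odd length. So any odd hole or odd induced path in $H$ comes from one in $N$. In particular, $H$ has no odd hole.

We check the hypotheses of Theorem 3. The colors inherited from $B_r$ are the parities of distances from $t_r$ along $P_r$, so (5) gives (a). All neighbors of $t_r$ lie in the second and third gadgets of its connector, which the other two paths avoid. This gives (b).

For (c), suppose that $H$ has an odd induced path from $t_r$ to $t_{r'}$, and let $Q$ be the corresponding induced path in $N$. Let $\lambda_2,\lambda_3$ be the links of the connector of $C_r$, and $\lambda_2',\lambda_3'$ those of $C_{r'}$. There is an even walk from $t_r$ to $t_{r'}$ in $\lambda_3\cup\lambda_3'$, through the snode for $\bot$ at $Z$. So the subgraph induced on $Q\cup\lambda_3\cup\lambda_3'$ has an odd closed walk.

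This subgraph is triangle-free. A triangle cannot lie within $Q$. A triangle meeting $\lambda_3$ lies in $\lambda_2\cup\lambda_3\cup\lambda_3'$, which is bipartite by Lemma 2, and the same reasoning applies to $\lambda_3'$. Thus $N$ has an odd hole, a contradiction. This proves (c).

However, the copy of $v$ in $P_2$ is adjacent to the copies of $u$ in both $P_1$ and $P_3$. This contradicts Theorem 3. □

For $x\in\Omega_v$, define

$$A_v(x)=\{y\in\Omega\setminus\Omega_v:\ x\prec_v y\}.$$

**Lemma 10.** *For each node $v$, the sets $A_v(x)$ with $x\in\Omega_v$ are totally ordered by inclusion.*

*Proof.* Otherwise there are $x,x'\in\Omega_v$ and $y,y'\notin\Omega_v$ with

$$x\prec_v y\prec_v x'\prec_v y'\prec_v x.\tag{6}$$

Let $u\in I_y$ be adjacent to $v$. Then $u$ lies in neither $I_x$ nor $I_{x'}$. Suppose that $u\notin I_{y'}$. By (4) we have $y\prec_u x'$, and with $x'\prec_v y'$, Lemma 9 gives $y\prec_u y'$. Applying Lemma 9 again to $x\prec_v y$ and $y\prec_u y'$ gives $x\prec_v y'$, contrary to (6).

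So $u\in I_y\cap I_{y'}$. By (4), all four relations in (6) also hold at $u$. The situation at $u$ is the same as at $v$, with the roles of $\{x,x'\}$ and $\{y,y'\}$ exchanged.

Repeating the argument shows that (6) holds at every node of the chain of $I_x\triangle I_y$ through $v$. By Lemma 8, this chain contains an snode of some $X_i$. At that node, (6) says $x_i<y_i<x_i'<y_i'<x_i$, which is impossible. □

### 5.2 CONSTRUCTING THE CUT NETWORK

As $x$ increases, a node may enter and leave $I_x$ many times. We split it into pieces, each of which enters once and leaves once. The resulting structure is in the spirit of the heaps of pieces of Viennot (1986).

A *piece* of a node $v$ is a pair $\alpha=(v,A)$, where $A=A_v(x)$ for some $x\in\Omega_v$. Its weight is $w_\alpha=w(v)$. Define the sets of configurations at which it has *started* and *ended* by

$$S_\alpha=A\cup\{x\in\Omega_v:A_v(x)\subseteq A\},\qquad E_\alpha=A\cup\{x\in\Omega_v:A_v(x)\subsetneq A\}.$$

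Then $E_\alpha\subsetneq S_\alpha$. As $\alpha$ ranges over the pieces of $v$, the sets $S_\alpha\setminus E_\alpha$ partition $\Omega_v$. An snode $s_i^a$ with $a\in L_0$ has a single piece, for which

$$S_\alpha=\{x:x_i\ge a\},\qquad E_\alpha=\{x:x_i>a\}.\tag{7}$$

**Lemma 11.** *If $\alpha,\beta$ are distinct pieces of the same node, or pieces of adjacent nodes, then $S_\beta\subseteq E_\alpha$ or $S_\alpha\subseteq E_\beta$.*

*Proof.* For pieces $\alpha=(v,A)$ and $\beta=(v,A')$, Lemma 10 lets us assume that $A'\subsetneq A$. The definitions then give $S_\beta\subseteq E_\alpha$.

Now let $\alpha=(u,A_u(x))$ and $\beta=(v,A_v(y))$, where $uv$ is an edge. Note that $\Omega_u$ and $\Omega_v$ are disjoint. By symmetry and (4), assume that $x\prec_u y$ and $x\prec_v y$. Take $z\in S_\beta$.

- If $z\in\Omega_v$, then $A_v(z)\subseteq A_v(y)$, and the latter does not contain $x$. So $x\prec_v z$, and (4) gives $z\in A_u(x)$.
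- If $z\notin\Omega_u\cup\Omega_v$, then $y\prec_v z$, and Lemma 9 gives $z\in A_u(x)$.
- If $z\in\Omega_u$, then $y\prec_v z$, so $y\prec_u z$ by (4). Thus $y\in A_u(x)\setminus A_u(z)$, and Lemma 10 gives $A_u(z)\subsetneq A_u(x)$.

In each case $z\in E_\alpha$. □

The last step is a maximum weight closure construction (Picard, 1976).

**Lemma 12.** *The restriction of $\psi$ to $\Omega$ is cut-representable.*

*Proof.* Let $\mathcal U$ be the collection of all sets $S_\alpha$ and $E_\alpha$. Introduce a binary variable $\xi_U$ for each $U\in\mathcal U$. Fix $\xi_\Omega=1$ and $\xi_\emptyset=0$. For $U=\{x:x_i\ge a\}$ with $a>\bot$, identify $\xi_U$ with the threshold $[x_i\ge a]$. The remaining variables are auxiliary. For $M>2\sum_\alpha|w_\alpha|$, put

$$q(\xi)=\sum_\alpha w_\alpha\,(\xi_{S_\alpha}-\xi_{E_\alpha})\;-\;M\sum_{\substack{U,U'\in\mathcal U\\U\subsetneq U'}}\xi_U(1-\xi_{U'}).$$

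Every product of two variables has a nonnegative coefficient.

Fix $x\in\Omega$. The assignment $\xi_U=[x\in U]$ agrees with the thresholds of $x$ and makes the second sum zero. Its value is $w(I_x)=\psi_F(x)$.

Conversely, take an optimal assignment of the auxiliary variables. By the choice of $M$, the second sum is zero, so $\xi_U\le\xi_{U'}$ whenever $U\subseteq U'$. Call a piece *active* if $\xi_{S_\alpha}=1$ and $\xi_{E_\alpha}=0$. Then $q(\xi)$ is the total weight of the active pieces.

By Lemma 11, the active pieces belong to distinct, pairwise nonadjacent nodes. By (7), these nodes include every $s_i^{x_i}$. They therefore form a stable set admissible in (2), and $q(\xi)\le\psi_F(x)$.

So the maximum of $q$ equals $\psi_F(x)$. Since $\psi$ differs from $\psi_F$ by singleton terms, the result follows. □

### 5.3 THE CHARACTERIZATION

**Lemma 13.** *Suppose that every member of $\Gamma$ is cut-representable for one linear order on $L$. Then one gadget can be fixed for each member so that every MRF over $\Gamma$ is realized by a comparability graph.*

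*Proof.* Take a representation $q$ of a potential. For each auxiliary variable $z$, with linear coefficient $b$, create adjacent nodes $z^0,z^1$ of weights $B$ and $B+b$, where $B>|b|$. Put $O_z=\{z^0\}$. For a threshold $u=[x_i\ge a]$, put $O_u=\{s_i^{a'}:a'<a\}$. For each term $c\,uv$ of $q$ with $c>0$, create a *product node* of weight $c$ adjacent to $O_u\cup O_v$.

An optimal stable set contains exactly one of $z^0,z^1$, since otherwise $z^1$ could be added. It contains a product node exactly when both of its variables equal 1. So this graph is a gadget.

Combine these gadgets without conflict edges. Orient each clique of snodes from lower to higher labels, orient $z^0\to z^1$, and orient all edges at product nodes towards them. The middle node of any directed path of length two is an snode, and the first node is a lower snode of the same variable. Each threshold set $O_u$ is closed under passing to lower labels, so the orientation is transitive. □

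We can now state the main result.

**Theorem 14.** *Let $\Gamma$ be any family of real-valued potentials, of any orders, on a finite label set $L$. The following are equivalent.*

1. *Every MRF over $\Gamma$ has a realization with no odd hole.*
2. *Every MRF over $\Gamma$ has a perfect realization.*
3. *One gadget can be fixed for each member of $\Gamma$ so that every MRF over $\Gamma$ is realized by a comparability graph.*
4. *For some linear order on $L$, every member of $\Gamma$ is cut-representable.*

*Proof.* Lemma 13 gives $4\Rightarrow3$, and $3\Rightarrow2\Rightarrow1$ is immediate.

Assume 1. If $|L_0|=1$, every potential is a sum of singleton terms and 4 holds. Otherwise, order $L_0$ by Lemma 6, and extend the order to $L$ so that each class of interchangeable labels is an interval. By Lemma 12, each potential is cut-representable on tuples from $L_0$. Replacing labels by their representatives changes the potential only by singleton terms, and each threshold of the representative is a threshold of the original label. This gives 4. □

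### 5.4 REMARKS

The proof uses condition 1 only for rings and test MRFs. In these models any two factors share at most one variable. A reparameterization among their factors therefore preserves every mixed difference of each factor, and changes that factor only by singleton terms. Such changes are already covered by our definition of a gadget.

Lemma 12 is constructive. From a central gadget with $n_F$ nodes it produces a cut representation with at most $2n_F|L|^k$ auxiliary variables. For fixed order and label set, this is linear in the size of the gadget.

## 6 HIGHER ORDERS, MORE LABELS AND EVEN SETS

### 6.1 HIGHER ORDER SUBMODULAR COSTS

**Theorem 15.** *Let $L=\{0,1\}$. Every MRF over $\Gamma$ has a perfect realization iff every MRF over $\Gamma$ has a bipartite pruned NMRF with auxiliary variables. Moreover, there is an MRF with 37 factors, all with the same submodular cost of order four, every realization of which has an odd hole.*

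*Proof.* For two labels, the graph in Lemma 13 is bipartite. Up to the weights of its snodes, it is the pruned NMRF of the pairwise model obtained from the polynomials $q$. The first statement now follows from Theorem 14.

For the second, take $\Gamma=\{\psi^\star\}$ from Theorem 1. The conclusion of Lemma 6 holds directly, since $(0,1)\sim(0,1)$. The test MRF has $1+4\cdot3\cdot3=37$ factors. Sections 5.1 and 5.2 use only that conclusion and a realization of the test MRF with no odd hole. If such a realization existed, Lemma 12 would contradict Theorem 1. □

MAP inference over $\{\psi^\star\}$ takes polynomial time by submodular function minimization. So the perfect graph method misses tractable families even for binary variables.

Auxiliary variables do help. The order four example in Weller & Jebara (2013, footnote 10) equals $\max_{z\in\{0,1\}}(1-z)(2-\sum_i x_i)$, and is therefore cut-representable. Theorem 15 shows that, once auxiliary variables are allowed, passing from bipartite to perfect graphs adds nothing further.

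### 6.2 MORE LABELS

A cut-representable potential is supermodular for its label order, and for pairwise potentials the converse holds (Schlesinger & Flach, 2006). So a pairwise family has perfect realizations on every topology iff its members are supermodular for a common order.

NMRFs themselves are more restrictive, because each node either specifies one label of a variable or leaves the variable free.

**Theorem 16.** *Suppose that no two distinct labels are interchangeable. Every MRF over $\Gamma$ has a perfect pruned NMRF with auxiliary variables iff $|L|\le3$ and the members of $\Gamma$ are cut-representable for a common order.*

*Proof.* ($\Rightarrow$) Cut-representability follows from Theorem 14. Suppose that $a_0<a_1<a_2<a_3$ in the order of Lemma 6. Choose $\psi$ witnessing $(a_1,a_2)\sim(\bot,\top)$, and let $N$ be a perfect pruned NMRF for its test MRF. By Lemma 4, the central gadget has an $(a_1,a_2;\bot,\top)$-link from some $X_i$ to some $X_j$.

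In this link take a shortest path from $\{s_j^\bot,s_j^\top\}$ to $\{s_i^{a_1},s_i^{a_2}\}$, and delete its last node. Call the resulting path $R$ and its last node $u$. The node $u$ is adjacent to exactly one of $s_i^{a_1},s_i^{a_2}$, so it specifies $X_i=a_1$ or $X_i=a_2$. The other nodes of $R$ are adjacent to neither, so they do not specify $X_i$.

If $u$ specifies $a_2$, it has color 1. Then $R$ together with $s_j^\bot,s_j^\top,s_i^{a_2},s_i^{a_3}$ is an $(a_3,a_2;\bot,\top)$-link. If $u$ specifies $a_1$, we similarly obtain an $(a_1,a_0;\bot,\top)$-link. Both contradict Lemma 7.

($\Leftarrow$) For at most two labels, use Theorem 15. Let $L=\{0,1,2\}$. Call a node *low* if it sets all its variables to their least labels, and *high* if it sets them all to their greatest. The thresholds of $X_i$ are $1-[x_i=0]$ and $[x_i=2]$.

Consider a product $uv$ in a cut representation. If both are thresholds of the same variable, it is a singleton term. If both have the form $1-[x_i=0]$, then $uv=(1-u)(1-v)+u+v-1$ needs one low node. If neither has this form, it needs one high node. If only $u$ has this form, use a new auxiliary variable and the identity

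$$uv=\max_{z\in\{0,1\}}\big(zv+(1-z)(1-u)\big)+u-1,$$

which needs one node of each kind.

In the resulting pruned NMRF, every node is low, high, or an snode $s_i^1$ of an original variable. Each of these three classes is stable. Orient edges from low nodes to the $s_i^1$, and from both of these classes to high nodes. A low and a high node adjacent to the same $s_i^1$ disagree on $X_i$, so they are adjacent. The orientation is therefore transitive, and the graph is perfect. □

### 6.3 EVEN SETS

Finally, we strengthen the supermodularity lemma of Abrishami et al. (2021) for graphs with no odd hole.

**Theorem 17.** *Let $G$ be a weighted graph with no odd hole, and let $T$ be an even set in $G$. Then*

$$f(S)=\max\{w(I):I\text{ stable},\ I\cap T=S\},\qquad S\subseteq T,$$

*is cut-representable as a function on $\{0,1\}^T$.*

*Proof.* Regard the members of $T$ as snodes $s_i^1$, and attach to each a new pendant node $s_i^0$ of weight zero. This is a gadget for $f$. Realize any MRF over $\{f\}$ by copies of it, without conflict edges.

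No hole uses a pendant node. A hole containing at most one snode lies in a single copy of $G$, so it is even. Any other hole is divided by its snodes into induced paths, each joining two members of $T$ within one copy of $G$. These paths are even, so the hole is even. Theorem 14 now applies. □

By the construction in Lemma 13, every cut-representable function on binary variables arises in this way, up to affine terms, from a bipartite graph with $T$ on one side. Thus even sets define the same functions, up to affine terms, in bipartite graphs, perfect graphs and graphs with no odd hole.

## 7 CONCLUSIONS

When topology is unrestricted and each factor is translated into its own gadget, perfect graphs handle exactly the potentials that graph cuts handle. This holds for every order and every finite label set, and settles the questions on higher orders and more labels raised by Weller & Jebara (2013) in that setting.

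The theorem does not cover restricted topologies, gadgets shared between factors, or encodings of a variable other than by a clique of labels. Any further gain in expressive power must come from one of these. It also remains open whether perfect gadgets can be exponentially smaller than cut networks when the order of the potentials grows.
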